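\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Dropping the squares reveals the leaves\\ of nonlinear additive noise models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem behind the SCORE algorithm of Rolland et al.: in a non-linear additive Gaussian noise model, the leaves of the causal graph are the nodes whose diagonal entry in the score's Jacobian is constant. After a sum of squares is dropped, the entry of a non-leaf is bounded above, along an explicit curve, by an affine function of non-zero slope. The argument works with any child of the node and shows more, namely that the entry is unbounded. It also extends to models with some linear edges and to a class of non-Gaussian noises.
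\end{abstract}

\section{Introduction}

Causal discovery asks for the directed acyclic graph (DAG) that generated an observed distribution. Without assumptions the answer is not unique, but it becomes so when every variable is a non-linear function of its parents plus Gaussian noise~\cite{hoyer,peters}.

Rolland et al.~\cite{rolland} showed how to read this graph from the \emph{score} $s=\nabla\log p$. Their main result (Lemma~1 there) states that $j$ is a leaf exactly when $\partial s_j/\partial x_j$ is constant, and that the score of a leaf reveals its parents. Removing one leaf at a time then yields the DAG.

The substance of the result is that a non-leaf cannot have a constant entry. Every child contributes to the entry, and one must rule out that the contributions cancel. The original proof assumes that they do and integrates the resulting identity, which introduces an unknown function. It then finds a child that is a parent of no other child, isolates its term, and differentiates in its coordinate to reach a contradiction.

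We replace these steps with one inequality. Since a bound in one direction suffices, the squares in the entry can be dropped. Each remaining term is a multiple of a residual, and residuals can be prescribed freely, so the terms that might cancel can be set to zero.

The note makes two contributions:
\begin{itemize}
\item We prove both parts of the result of~\cite{rolland} under the original hypotheses, using only the product rule and the non-negativity of squares in the main step. The proof needs no specially chosen child, auxiliary function, third derivative or moment computation.
\item We observe that this proof gives more. A single non-linear outgoing edge makes the entry unbounded. Hence only the edges of the transitive reduction need to be non-linear, and boundedness characterizes leaves for some non-Gaussian noises too.
\end{itemize}

\section{Preliminaries}

\subsection{Non-linear additive Gaussian noise models}

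As in~\cite{rolland}, let $X\in\R^d$ satisfy
\begin{equation}\label{eq:model}
X_k=f_k(\pa_k(X))+\epsilon_k,\qquad k=1,\dots,d.
\end{equation}
Here $\pa_k(X)$ lists the parents of $k$ in a DAG, the $f_k$ are twice continuously differentiable, and the $\epsilon_k\sim\mathcal N(0,\sigma_k^2)$ are independent with $\sigma_k>0$. A \emph{leaf} is a node without children.

We view $f_k$ as a function on $\R^d$ and write $\partial_j=\partial/\partial x_j$. An edge $j\to k$ is \emph{non-linear} if $f_k$ is not affine in $x_j$ for some value of the other arguments, that is, if $\partial_j^2f_k\not\equiv0$. The assumption of~\cite{rolland} is that all edges are non-linear.

No statement below depends on the labels of the nodes. We therefore number parents before their children, so that $f_k$ depends only on $x_1,\dots,x_{k-1}$.

\subsection{Residuals and the score}

In terms of the \emph{residuals} $r_k(x)=(x_k-f_k(x))/\sigma_k$, the product of the Gaussian conditional densities gives
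\begin{equation}\label{eq:density}
-\log p(x)=\frac12\sum_{k=1}^d r_k(x)^2+\text{const}.
\end{equation}
In particular, $s=\nabla\log p$ is continuously differentiable and $p>0$ everywhere. A continuous function $h$ for which $h(X)$ is almost surely constant is thus constant on $\R^d$, so
\begin{equation}\label{eq:var}
\Var[h(X)]=0\iff h\text{ is constant}.
\end{equation}
The variance is taken to be $+\infty$ when $h(X)$ is not square integrable.

\section{Causal discovery via a one-sided bound}

\subsection{Read the leaves and their parents from the score}

Differentiating~\eqref{eq:density} twice in $x_j$ and dropping the squares gives
\begin{equation}\label{eq:key}
\boxed{\;-\partial_js_j=\sum_{k=1}^d(\partial_jr_k)^2+\sum_{k=1}^dr_k\,\partial_j^2r_k\;\ge\;\sum_{k=1}^dr_k\,\partial_j^2r_k.\;}
\end{equation}
Each term on the right vanishes with its residual. This is all we need.

\begin{lemma}[{\cite[Lemma 1]{rolland}}]\label{lem:main}
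Let $X$ follow~\eqref{eq:model} with all edges non-linear. For every node $j$:
\begin{enumerate}[(i)]
\item $j$ is a leaf $\iff$ $\partial_js_j$ is constant $\iff$ $\Var[\partial_js_j(X)]=0$.
\item If $j$ is a leaf and $i\ne j$, then $i$ is a parent of $j$ $\iff$ $s_j$ depends on $x_i$ $\iff$ $\Var[\partial_is_j(X)]\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:var}, it is enough to decide which entries are constant.

(i) If $j$ is a leaf, $x_j$ enters~\eqref{eq:density} only through $r_j$. Thus $s_j=(f_j-x_j)/\sigma_j^2$ and $\partial_js_j=-1/\sigma_j^2$.

Otherwise, let $c$ be any child of $j$, and fix $x_1,\dots,x_{c-1}$ so that $\beta=\partial_j^2r_c=-\partial_j^2f_c/\sigma_c$ is non-zero. This also fixes $\alpha=\sum_{k<c}r_k\,\partial_j^2r_k$. Given $t\in\R$, set $x_c=f_c(x)+\sigma_ct$, and then $x_k=f_k(x)$ for $k=c+1,\dots,d$ in turn. At this point $r_c=t$ and all later residuals vanish, so~\eqref{eq:key} reads
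\[
-\partial_js_j(x)\ge\alpha+\beta t.
\]
As $t$ is arbitrary, $\partial_js_j$ is unbounded, and in particular not constant.

(ii) We have $s_j=(f_j-x_j)/\sigma_j^2$. If $i$ is not a parent of $j$, this does not involve $x_i$, and $\partial_is_j\equiv0$. If $i$ is a parent, then $s_j$, like $f_j$, is not affine in $x_i$. It therefore depends on $x_i$, and $\partial_is_j$ is not constant.
\end{proof}

\noindent\textbf{Discussion:} The new part of the proof is its second paragraph in (i); the computations for a leaf are those of~\cite{rolland}. That paragraph uses the non-linearity of $j\to c$ and of no other edge. For \emph{every} model of the form~\eqref{eq:model}, it therefore shows that
\begin{equation}\label{eq:strong}
\text{some edge out of $j$ is non-linear}\quad\Longrightarrow\quad\inf_{x\in\R^d}\partial_js_j(x)=-\infty.
\end{equation}
The rest of this section draws consequences. None of it is needed for Lemma~\ref{lem:main}.

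\subsection{Recovery of the whole graph}

Call an edge $j\to k$ a \emph{shortcut} if there is also a longer directed path from $j$ to $k$. The other edges form the transitive reduction of the DAG. The next statement includes the case treated in~\cite{rolland}, where all edges are non-linear.

\begin{corollary}\label{cor:graph}
Let $X$ follow~\eqref{eq:model}. Suppose that each $f_k$ depends on every parent of $k$, and that every edge that is not a shortcut is non-linear. Repeat the following until no node remains, with $s$ the score of the remaining variables: pick $j$ with $\Var[\partial_js_j(X)]=0$, take as its parents the other variables on which $s_j$ depends, and remove $X_j$. This returns the causal graph, which is therefore determined by the score of $X$.
\end{corollary}

\begin{proof}
The edge from a non-leaf to its lowest-numbered child is not a shortcut, since a longer path would pass through an earlier child. By~\eqref{eq:strong} and~\eqref{eq:var}, the nodes of zero variance are exactly the leaves. For a leaf, $s_j=(f_j-x_j)/\sigma_j^2$ gives the correct parents.

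Removing a leaf changes neither the other equations in~\eqref{eq:model} nor the directed paths between other nodes. The hypotheses are thus preserved, and induction on $d$ applies. Finally, the score of $X$ determines $p$ because $\int p=1$, and hence determines the scores of all marginals.
\end{proof}

\subsection{Extension beyond Gaussian noise}

With non-Gaussian noise, the entry of a leaf is no longer constant. It can still be bounded, and boundedness is the property that our proof excludes for non-leaves.

\begin{lemma}\label{lem:nongauss}
Let $X$ follow~\eqref{eq:model} with all edges non-linear, but with independent noises of densities $e^{-V_k}$. Suppose that $V_k\in C^2(\R)$, that $V_k''$ is bounded, and that $V_k'(t)\to\pm\infty$ as $t\to\pm\infty$. Then $j$ is a leaf if and only if $\partial_js_j$ is bounded.
\end{lemma}

\begin{proof}
Now put $r_k=x_k-f_k(x)$. Then $-\log p=\sum_kV_k(r_k)$, so
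\[
-s_j=\sum_kV_k'(r_k)\,\partial_jr_k,\qquad
-\partial_js_j=\sum_k\Big[V_k''(r_k)(\partial_jr_k)^2+V_k'(r_k)\,\partial_j^2r_k\Big].
\]
For a leaf, the last sum equals $V_j''(r_j)$, which is bounded.

If $c$ is a child of $j$, fix $x_1,\dots,x_{c-1}$ so that $\beta=\partial_j^2r_c\ne0$. This fixes $\partial_jr_c$ and the terms with $k<c$. Choose the other coordinates in turn so that $r_c=t$ and, for $k>c$, $r_k$ is a minimizer of $V_k$. Minimizers exist because $V_k(t)\to\infty$ as $|t|\to\infty$. There $V_k'=0$ and $V_k''\ge0$, so the terms with $k>c$ are non-negative. The term $k=c$ is $\beta V_c'(t)$ plus a bounded function of $t$, so the sum is unbounded above.
\end{proof}

The hypotheses hold, for instance, for finite Gaussian mixtures with a common variance, where $V_k$ is a positive quadratic plus a function with bounded first and second derivatives. They do not cover the Laplace and Gumbel noises tested in~\cite{rolland}.

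\section{Examples}

Both examples have standard Gaussian noises, $X_1=\epsilon_1$, $X_2=\sin X_1+\epsilon_2$ and $X_3=f_3(X_1,X_2)+\epsilon_3$.

\subsection{Two children can nearly cancel}\label{sec:cancel}

One might hope to prove Lemma~\ref{lem:main} by adding up the variances contributed by the children. This fails, even though the noises are independent. Let $g=(x_2-\sin x_1)\cos x_1$, so that node~2 contributes $\partial_1g$ to $\partial_1s_1$. For $M>0$, take $f_3=Mx_1+g/(2M)+\sin x_2$. All edges are non-linear, and
\[
\partial_1s_1=-1+\partial_1g-\Big(M+\frac{\partial_1g}{2M}\Big)^2+\frac{r_3\,\partial_1^2g}{2M}
=-1-M^2-\frac{(\partial_1g)^2}{4M^2}+\frac{r_3\,\partial_1^2g}{2M}.
\]
The variables $\partial_1g(X)$, $\partial_1^2g(X)$ and $r_3(X)=\epsilon_3$ have finite moments of all orders and do not depend on $M$. Hence $\Var[\partial_1s_1(X)]\to0$ as $M\to\infty$, while the contribution of node~2 keeps a fixed positive variance. The cancellation comes from one of the squares dropped in~\eqref{eq:key}.

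\subsection{The last child can be uninformative}\label{sec:last}

Take $f_3=x_1\sin x_2$, so that the shortcut $1\to3$ is linear and the other two edges are not. Then
\[
-\partial_1s_1=1+\cos^2x_1+\sin^2x_2+(x_2-\sin x_1)\sin x_1.
\]
This does not involve $x_3$, so differentiating in the coordinate of the last child yields nothing. The entry is nevertheless unbounded, as~\eqref{eq:strong} predicts, and Corollary~\ref{cor:graph} recovers the graph.

\section{Related work}

\paragraph{Proofs of the leaf criterion}
The closest work is~\cite{rolland}. Lemma~\ref{lem:main}, the leaf-removal procedure for this model, the formula for the score under general additive noise, and the idea of varying a child's coordinate all come from there. The original argument can itself be condensed, by differentiating the equality in~\eqref{eq:key} in the coordinate of the last child. It then still has to single out that child and check that its coordinate occurs in no other term, and it needs that particular edge to be non-linear (Section~\ref{sec:last}). The inequality removes these requirements.

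Zhu, Locatello and Cevher~\cite{zhu} give a quantitative lower bound on the variance at a non-leaf, appealing to the independence of the noises. Arguments through variances must account for the correlation seen in Section~\ref{sec:cancel}. Ours avoids this, but gives no numerical bound. We also note that, by~\eqref{eq:strong}, the Lipschitz condition on the score used for estimation in~\cite{zhu} cannot hold on all of $\R^d$ once there is a non-linear edge. Song, Park and Park~\cite{song} extend the criterion to exponential-family conditionals, including counts, through the conditional variance of a square-integrable entry. Montagna et al.~\cite{nogam} treat more general noises than Lemma~\ref{lem:nongauss} with a different test, which predicts the score from regression residuals.

\paragraph{Residuals and least squares}
The equality in~\eqref{eq:key} is the classical Gauss--Newton splitting of a least-squares Hessian~\cite[Chapter~10]{nocedal}. Methods based on the \emph{expected} Jacobian~\cite{xu,wu} keep the squares and average the other sum away, and they impose conditions involving the noise variances. We keep the opposite half. The residual map and its invertibility are used by Rothenh\"ausler, Ernest and B\"uhlmann~\cite{plsem}, who characterize identifiability with both linear and non-linear edges when each $f_k$ is a sum of univariate functions. We are not aware of an earlier proof of the leaf criterion through the one-sided bound, or of an earlier statement of~\eqref{eq:strong}.

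\section{Conclusion}

The leaf criterion of SCORE follows from dropping the squares in a second derivative, letting one child's residual vary, and setting all later residuals to zero. The same steps show that leaves and non-leaves are separated by boundedness as well as by constancy.

\paragraph{Future work}
All statements here concern the population score, and the points at which the entry is large may have very low density. It would be useful to know under which assumptions the boundedness criterion of Lemma~\ref{lem:nongauss} leads to a test with finite-sample guarantees.

\end{document}
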